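\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{An Impossibility Result for Open Sets of Fractional Endowments
with Twelve or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aziz (2015) exhibited a five-agent fractional endowment for which no mechanism
is individually rational, efficient, and weakly strategyproof with respect to
stochastic dominance. We show that such a conflict does not require a degenerate
endowment. With strict preferences, unit supplies and demands, and at least
twelve agents, the three axioms are incompatible throughout an open set of
strictly positive endowments, which can be chosen arbitrarily close to any
Shapley--Scarf endowment. If zero entries are allowed, four agents suffice, and
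four is the minimum. In contrast, for any number of agents the axioms are
compatible at all endowments sufficiently close to equal division.
\end{abstract}

\begin{keyword}
Housing markets \sep Fractional endowments \sep Weak strategyproofness \sep
Stochastic dominance

\emph{JEL}: C78, D47, and D82
\end{keyword}

\end{frontmatter}

\section{Introduction}

In the housing market of Shapley and Scarf~\cite{ShSc74}, every agent brings one
house to the market and leaves with one. When preferences are strict, Top
Trading Cycles (TTC) carries out the exchange in an individually rational,
Pareto optimal, and strategyproof way~\cite{ShSc74,Roth82}, and no other
mechanism does~\cite{Ma94}. Time-shares and lotteries call for a more general
model, in which the endowment is a doubly stochastic matrix and allocations are
compared by stochastic dominance (SD).

For fractional endowments, Athanassoglou and Sethuraman~\cite{AtSe11} proved that
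SD-individual rationality and SD-efficiency conflict with SD-strategyproofness.
Weak SD-strategyproofness asks only that no lie yield an allocation that
dominates the truthful one. With this weaker axiom, impossibilities were first
obtained under additional fairness requirements~\cite{AtSe11,Yilm10}.
Aziz~\cite{Aziz15}, whose theorem is the closest to ours, removed those
requirements. On the positive side, Yu and Zhang~\cite{YuZh20} designed efficient
and individually rational trading mechanisms and studied their incentives in
large markets. Donthu et al.~\cite{DRSS25} recently pointed out that the proofs
in~\cite{AtSe11,Aziz15} concern specific endowments, and asked which endowments
admit an SD-strategyproof mechanism with the other two properties.

The proof in~\cite{Aziz15} uses a $5\times5$ matrix with entries $0$ and $1/2$.
The zeros freeze the allocations of three agents, and one of the two
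manipulations succeeds because it leaves the manipulator's share of her favourite
house exactly unchanged. Under weak SD-strategyproofness, an arbitrarily small
loss of that house, or an arbitrarily small extra share of a bad one, is enough
to deter a lie. The conclusion therefore does not pass to nearby matrices by a
continuity argument. This leaves room for a mechanism that satisfies the three
axioms whenever every agent owns some of every house, and thus at almost every
endowment.

We show that there is no such mechanism for $n\ge12$ agents. The axioms are then
incompatible on open sets of strictly positive endowments, and such sets lie
arbitrarily close to every permutation matrix (Theorem~\ref{th:open}). The main
new device is a pair of houses of which only a small amount can be traded.
Efficiency with respect to these houses prevents the mechanism from deterring a
lie with a trace of a bad house. We also give a simple sufficient condition for
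incompatibility at endowments with zero entries (Theorem~\ref{th:zeros}), which
lowers the number of agents in~\cite{Aziz15} to the minimum of four. Finally, we
construct a mechanism with all three properties for every endowment sufficiently
close to equal division (Theorem~\ref{th:uniform}). So for $n\ge 12$, both
compatibility and incompatibility occur on sets of positive volume. All results
are for strict preferences and doubly stochastic endowments.

\section{Preliminaries}

\subsection{Model}

Let $N=\{1,\dots,n\}$ be the agents and let $H$ be a set of $n$ houses. Agent $i$
has a strict preference $\succ_i$ over $H$, which we write as a list from best to
worst. Its nonempty initial segments are her \emph{upper contour sets}. An
\emph{endowment} is a doubly stochastic matrix $e$, where $e(i)(h)$ is the share
of house $h$ owned by agent $i$. Neighbourhoods, open sets, and volume are taken
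relative to the polytope of $n\times n$ doubly stochastic matrices. Permutation
matrices correspond to Shapley--Scarf markets, and \emph{equal division} is the
matrix with all entries $1/n$.

Our proofs also use markets given by an arbitrary nonnegative $N\times G$ matrix
$w$, where $G\subseteq H$. An \emph{assignment for $w$} is a nonnegative matrix
$x$ with the same row sums and column sums as $w$. Its row $x(i)$ is the
\emph{allocation} of agent $i$, and $x(i)(S)=\sum_{h\in S}x(i)(h)$. Agent $i$
\emph{holds} $h$ if $x(i)(h)>0$. A \emph{mechanism for $w$} maps preference
profiles to assignments for $w$. Thus the endowment is fixed and known, and only
preferences can be misreported.

\begin{example}\label{ex:four}
For $0<\lambda\le1/2$, the following is an endowment of the houses $a,b,c,d$:
\[
e=\begin{pmatrix}
\lambda&1-\lambda&0&0\\
0&\lambda&\lambda&1-2\lambda\\
1-\lambda&0&0&\lambda\\
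0&0&1-\lambda&\lambda
\end{pmatrix}.
\]
As $\lambda\to0$, it approaches the Shapley--Scarf market in which agents
$1,2,3,4$ own $b,d,a,c$ respectively.
\end{example}

\subsection{Properties of allocations and mechanisms}

We write $x(i)\succsim_i^{SD}y(i)$ if $x(i)(U)\ge y(i)(U)$ for every upper contour
set $U$ of $\succ_i$, and $x(i)\succ_i^{SD}y(i)$ if in addition some inequality is
strict.
\begin{itemize}
\item An assignment $x$ for $w$ is \emph{SD-individually rational (SD-IR)} if
$x(i)\succsim_i^{SD}w(i)$ for all $i$.
\item It is \emph{SD-efficient} if no assignment $y\ne x$ for $w$ satisfies
$y(i)\succsim_i^{SD}x(i)$ for all $i$.
\item A mechanism $f$ is \emph{weakly SD-strategyproof} if
$f(\succ')(i)\succ_i^{SD}f(\succ)(i)$ never holds for profiles $\succ,\succ'$ in
its domain that differ only in the report of $i$.
\end{itemize}
Call a mechanism \emph{admissible} if it is weakly SD-strategyproof and its
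outcomes are SD-IR and SD-efficient for the reported preferences. An endowment is
\emph{compatible} if it has an admissible mechanism on the domain of all strict
profiles, and \emph{incompatible} otherwise.

Given a profile and an assignment, draw an arc from house $g$ to house $h$
whenever some agent holds $g$ and reports $h$ above $g$. We write $g\to h$ if
there is a directed path from $g$ to $h$. The first lemma is the easy half of the
characterization of SD-efficiency by Bogomolnaia and Moulin~\cite{BoMo01}.

\begin{lemma}\label{lem:cycle}
In an SD-efficient assignment, if $g\to h$, then no agent who reports $g$ above
$h$ holds $h$.
\end{lemma}

\begin{proof}
Such an agent would close a directed cycle. Trading a small amount along the
cycle would be an SD-improvement.
\end{proof}

The second lemma allows us to discard houses that everyone ranks last, and shares
that their owners rank first.

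\begin{lemma}\label{lem:reduce}
Let $e$ be compatible, let $G\subseteq H$, and let $\delta>0$. Mark at most one
entry in each row of the restriction of $e$ to the columns $G$. Obtain $w$ from
this restriction by replacing the marked entries with zero and dividing by
$\delta$. Then $w$ has an admissible mechanism on the strict profiles over $G$ in
which every agent with a marked entry ranks the corresponding house first.
\end{lemma}

\begin{proof}
Given such a profile, append the houses of $H\setminus G$ to all lists in one
fixed order, and let $x$ be the outcome of an admissible mechanism for $e$. Let
$S$ consist of $G$ and a possibly empty initial segment of the appended order.
SD-IR gives $x(i)(S)\ge e(i)(S)$ for all $i$. Both sides sum to $|S|$ over $i$, so
equality holds. Hence $x$ agrees with $e$ outside $G$. By SD-IR, $x$ is also at
least $e$ at each marked entry. Therefore $w+(x-e)|_G/\delta$ is an assignment for
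$w$, and we take it as the outcome.

This transformation preserves SD comparisons, which gives SD-IR and weak
SD-strategyproofness. Every assignment for $w$ is the image of an assignment for
$e$ that agrees with $e$ outside $G$, so SD-efficiency is preserved too.
\end{proof}

\section{The results}

\subsection{Open sets of incompatible endowments}

\begin{theorem}\label{th:open}
Let $n\ge12$. Every neighbourhood of an $n\times n$ permutation matrix contains a
nonempty open set of strictly positive endowments, none of which has an SD-IR,
SD-efficient, and weakly SD-strategyproof mechanism for strict preferences.
\end{theorem}

The proof uses a market with nine houses $G=\{a,b,c,d,p,q,r,s,t\}$. For
$\eta\ge0$, let $W_\eta$ be the $N\times G$ matrix whose first six rows are given
below and whose other rows are zero. Here $5b$ means five units of $b$. Each of
the six agents has a true preference and one alternative report. In every list,
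the omitted houses follow in alphabetical order.
\begin{center}
\begin{tabular}{clll}
\toprule
Agent & Row of $W_\eta$ & True preference & Alternative report\\
\midrule
1 & $5b+8q+\eta s$ & $a,b,c,s,q$ & $c,b,a,q,s$\\
2 & $9a+6p$        & $b,p,d,a$   & $p,b,a,d$\\
3 & $9d+7r+\eta t$ & $c,r,t,q,d$ & $r,c,d,q,t$\\
4 & $4c$           & $b,s,a,c$   & $b,c,s$\\
5 & $5b$           & $p,s,t,a,b$ & $p,b,s,t$\\
6 & $6c$           & $r,s,d,c$   & $r,c,s$\\
\bottomrule
\end{tabular}
\end{center}
The total supply is
\[
9a+10b+10c+9d+6p+8q+7r+\eta s+\eta t.
\]
Fix arbitrary strict preferences for agents $7,\dots,n$. For
$T\subseteq\{1,\dots,6\}$, \emph{profile $T$} is the profile in which exactly the
agents in $T$ make their alternative reports.

We will see that agents 1, 2, and 3 can secure about $8$ units of $a$, $9$ of $b$,
and $9$ of $c$ respectively, which leaves too little for agent 4. As
in~\cite{Aziz15}, the deviations withhold part of an endowment or refuse a trade.
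The houses $s$ and $t$ serve to make the deviators' shares of bad houses exactly
zero, even when the endowment is perturbed.

\begin{lemma}\label{lem:market}
For all sufficiently small $\eta>0$, no nonnegative matrix $w$ with
\[
\sum_{i\in N}\sum_{h\in G}|w(i)(h)-W_\eta(i)(h)|\le\eta^2
\]
has an admissible mechanism on the profiles $T\subseteq\{1,\dots,6\}$.
\end{lemma}

\begin{proof}
Suppose that there are such matrices $w$, with admissible mechanisms, along a
sequence of positive $\eta$ tending to $0$. Let $x^T$ be the outcome at profile
$T$, and put $\varepsilon_j=\sum_h|w(j)(h)-W_\eta(j)(h)|$, so that
$\sum_j\varepsilon_j\le\eta^2$. Passing to a subsequence, we may assume that each
$x^T$ converges to a matrix $\bar x^T$.

We must distinguish exact statements from statements about the limit. The word
\emph{gets} will always refer to $\bar x^T$. The word \emph{holds} and the relation
$\to$ will refer to $x^T$, for all sufficiently small $\eta$ in the sequence. An
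agent who gets a positive amount of a house also holds it. Besides
Lemma~\ref{lem:cycle}, we use four facts.
\begin{itemize}
\item[(A)] The limit $\bar x^T$ is an SD-IR assignment for $W_0$ at profile $T$.
In particular, an agent gets no house that she reports below all houses in her
row of $W_0$. Nobody gets $s$ or $t$, and agents $7,\dots,n$ get nothing.
\item[(B)] By SD-IR, agent $j$ holds at most $\varepsilon_j$ in total of the houses
that she reports below all houses in her row of $W_\eta$. For $j\ge7$, this bounds
her entire allocation.
\item[(C)] Let $h\in\{s,t\}$. If every agent $j\ne i$ holds at most
$\varepsilon_j$ of $h$, then $i$ holds $h$, because the supply of $h$ is at least
$\eta-\eta^2>\eta^2$.
\item[(D)] Let $h$ be a house other than an agent's true first choice. Suppose
that after switching to her alternative report she holds nothing that she truly
ranks below $h$. Then on some true upper contour set that excludes $h$, the truth
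gives her at least as much as the switch. Otherwise the switch would be an
SD-improvement.
\end{itemize}

\medskip\noindent
\emph{Step 1: $\bar x^{\emptyset}(2)(b)\ge9$.}
Consider profile $\{2\}$. By (A), agent 2 gets all $6$ units of $p$ and $9$ units
from $\{a,b\}$. Agent 5 therefore gets $5$ units from $\{a,b\}$, and agent 1 gets
at least $5$ by SD-IR. This exhausts $a$ and $b$, so agent 4 gets $c$, and
$c\to s$. Since there are $10$ units of $b$, agent 1 or agent 5 gets $b$, and in
either case $b\to a$. Only agents 3 and 6 can get $d$, and agent 6 gets at most $6$
of its $9$ units. Thus agent 3 gets $d$, and $d\to c,r,t,q$. Hence also $d\to s$.

By Lemma~\ref{lem:cycle}, agent 2 holds none of $a,c,q,r,s,t$. So she holds only
houses in $\{b,p,d\}$, and she gets $9b+6p$. By (D) with $h=d$, at profile
$\emptyset$ she gets at least $9$ units of $b$ or at least $15$ units from
$\{b,p\}$. As there are only $6$ units of $p$, the claim follows.

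\medskip\noindent
\emph{Step 2: $\bar x^{\emptyset}(3)(c)\ge9$.}
Consider either of the profiles $\{3,5\}$ and $\{3\}$, and assume for the moment
that
\begin{equation}\label{eq:five}
\text{agent 5 holds at most $\varepsilon_5$ outside $\{p,s\}$.}
\end{equation}
Then agent 5 gets $5p$. Agent 3 gets all $7$ units of $r$ and $9$ units from
$\{c,d\}$. Only agent 1 can get $q$, so she gets $8q$ and, by SD-IR, $5$ units from
$\{a,b\}$. In particular, $q\to a,b,s$.

We claim that $c\to d$. This is immediate if agent 6 gets $c$. Otherwise agent 6
gets $6d$, and the $10$ units of $c$ go to agents 3 and 4. So agent 4 gets $c$, and
$c\to a$. Moreover, agent 2 gets at most $1$ unit of $p$, $10$ of $b$, and $3$ of
$d$. She has $15$ units in all, so she gets $a$, and $a\to d$. This proves the
claim.

It follows that agent 3 does not hold $d$, and gets $9c+7r$. Agent 6 gets at most
$6$ units of $d$, so agent 2 gets $d$, and $d\to p$. By (B), \eqref{eq:five}, and
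(C), agent 3 holds $t$, whence $t\to r,c,d,q$. Altogether,
\begin{equation}\label{eq:t}
t\to h\quad\text{for every house }h\ne t.
\end{equation}

We now verify \eqref{eq:five}, starting with profile $\{3,5\}$. Only agents 2 and 5
can get $p$, and agent 5 gets at most $5$ of its $6$ units. So agent 2 gets $p$,
and $p\to b$. Hence agent 5 does not hold $b$, and by (B) she holds at most
$\varepsilon_5$ outside $\{p\}$. Thus \eqref{eq:five} is true at $\{3,5\}$, and by
\eqref{eq:t} she holds only houses in $\{p,s,t\}$ there. Applying (D) to agent 5
with $h=t$ gives \eqref{eq:five} at profile $\{3\}$.

At profile $\{3\}$, therefore, agent 3 gets $9c+7r$, does not hold $d$, and by
\eqref{eq:t} holds only houses in $\{c,r,t,q\}$. By (D) with $h=q$, at profile
$\emptyset$ she gets at least $9$ units of $c$ or at least $16$ units from
$\{c,r,t\}$. There are $7$ units of $r$ and nobody gets $t$, so the claim follows.

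\medskip\noindent
\emph{Step 3: $\bar x^{\emptyset}(1)(\{a,b,c\})\ge8$.}
For $\{1\}\subseteq T\subseteq\{1,4,5,6\}$, we prove the following statements
about profile $T$ by downward induction on $|T|$.
\begin{itemize}
\item[(i)] Each $j\in\{4,5,6\}$ holds at most $\varepsilon_j$ outside her first
choice.
\item[(ii)] Each $j\in T\setminus\{1\}$ holds nothing other than her first choice
and $s$.
\item[(iii)] Agent 1 holds only houses in $\{a,b,c,s\}$, and gets $8$ units of $a$.
\end{itemize}
If $j\in\{4,5,6\}\setminus T$, then (i) for $j$ follows from (i) and (ii) at
$T\cup\{j\}$, by (D) with $h=s$, since $s$ is her true second choice. In the base
case there is no such $j$.

Only agents 2 and 5 can get $p$, and only agents 3 and 6 can get $r$. These
supplies exceed the totals of agents 5 and 6 respectively. So agent 2 gets $p$ and
agent 3 gets $r$, which gives $p\to b$ and $r\to c$. Hence agent 5 does not hold $b$
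if $5\in T$, and agent 6 does not hold $c$ if $6\in T$. With (B), this completes (i)
for agents 5 and 6. They get $5p$ and $6r$, leaving one unit of $p$ for agent 2 and
one unit of $r$ for agent 3.

By SD-IR for the sets $\{b,p\}$ and $\{c,r\}$, agent 2 gets at least $5$ units of
$b$ and agent 3 gets at least $6$ units of $c$. So agent 1 gets at most $4$ units
of $c$. By SD-IR for her reported set $\{c,b\}$, she gets at least $1$ unit of $b$,
and $b\to c$. Thus agent 4 does not hold $c$ if $4\in T$. With (B), this completes
(i), and agent 4 gets $4b$.

The lower bounds $1$, $5$, and $4$ on $b$ add up to its supply, so they are tight.
Consequently agent 1 gets exactly $4$ units of $c$, and agent 3 exactly $6$. What
remains is $8$ units from $\{a,q\}$ for agent 1, $9$ units from $\{a,d\}$ for
agent 2, and $9$ units from $\{d,q\}$ for agent 3. There are $9$ units of $a$, so
agent 2 gets $a$, and $a\to b,p,d$. There are only $8$ units of $q$, so agent 3 gets
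$d$, and $d\to c,r,t,q$. In particular $a\to q$, so agent 1 does not hold $q$, and
she gets $8$ units of $a$.

By (i), (B), and (C), agent 1 holds $s$. Thus $s\to a$, and so $s\to h$ for every
$h\ne s$. By Lemma~\ref{lem:cycle}, nobody holds a house that she reports below
$s$. This proves (ii) and (iii), and finishes the induction. The claim of Step 3
follows from (iii) at profile $\{1\}$ and (D) with $h=s$.

\medskip\noindent
\emph{Step 4.}
By (A), at profile $\emptyset$ agent 4 gets all of her $4$ units from $\{a,b,c\}$.
With Steps 1--3, agents 1--4 get at least $8+9+9+4=30$ units of these three houses.
Their supply is $29$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:open}]
Identify $G$ with nine of the houses. Call agents $4,5,6$ the \emph{keepers} of
$b,p,r$, and agents $7,\dots,12$ the keepers of $a,c,d,q,s,t$, respectively. Choose
the fixed preferences of agents $7,\dots,12$ so that each ranks her house first.
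Agents $4,5,6$ do so in both of their reports. Mark the entry of each keeper at
her house, and note that $W_\eta$ is zero at all nine marked entries.

Fix $\eta\in(0,1)$ for which Lemma~\ref{lem:market} applies, and let
$0<\delta<1/17$. We build an endowment $e^*$. In the columns $G$, start with
$\delta W_\eta$ and raise each marked entry until its column sums to $1$. The rows
of agents $1,2,3$ then sum to at most $17\delta$, those of agents $4,5,6$ to
$1-6\delta$, $1-\delta$, $1-\delta$, and all other rows to less than $1$. Match the
$n-9$ agents who are not keepers to the $n-9$ houses outside $G$, and complete each
of their rows with the matched house. The remaining deficits lie in the keepers'
rows and in the columns outside $G$. They have equal totals, so they can be filled
to give a doubly stochastic matrix $e^*$.

Each agent owns at least $1-17\delta$ of a different house. So for small $\delta$,
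and after renaming houses, $e^*$ lies in the interior of any prescribed
neighbourhood of any permutation matrix.

For an endowment $e$, let $w(e)$ be the matrix of Lemma~\ref{lem:reduce} for these
marks and this $\delta$. It is continuous in $e$, and $w(e^*)=W_\eta$. By
Lemmas~\ref{lem:reduce} and~\ref{lem:market}, every endowment close enough to $e^*$
is incompatible. The strictly positive endowments form a dense open set, and the
theorem follows.
\end{proof}

\begin{corollary}
For $n\ge12$, the incompatible endowments contain a set of positive volume. In
particular, no fractional housing market mechanism is SD-IR, SD-efficient, and
weakly SD-strategyproof at almost every endowment.
\end{corollary}

The impossibility on these open sets persists when fairness axioms are added or
the incentive axiom is strengthened, as in~\cite{AtSe11,Yilm10}.

\subsection{Endowments with zero entries}

When some entries are zero, three houses can be enough to produce the conflict.
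The next argument generalizes that of Aziz~\cite{Aziz15} by replacing the
manipulator's single trading partner with a group.

\begin{theorem}\label{th:zeros}
An endowment $e$ is incompatible if there are an agent $i$, a set
$J\subseteq N\setminus\{i\}$, and distinct houses $a,b,c$ such that all owners of
$a$ or $b$ belong to $J\cup\{i\}$ and
\[
0<\sum_{j\in J}e(j)(c)\le\min\{e(i)(a),e(i)(b)\}.
\]
\end{theorem}

\begin{proof}
Let $(\alpha,\beta,\gamma)$ be the shares of $a,b,c$ owned by $i$, and let
$\sigma=\sum_{j\in J}e(j)(c)$. Suppose that $e$ is compatible. Apply
Lemma~\ref{lem:reduce} with $G=\{a,b,c\}$ and $\delta=1$, marking $c$ for each agent
outside $J\cup\{i\}$. These agents now have zero rows, and we fix their reports.
The supply of $c$ becomes $\gamma+\sigma$.

Let $i$ report $c,a,b$, and let each member of $J$ report either $a,b,c$ or
$a,c,b$. If a member of $J$ held $c$, then $i$ would not hold $a$, by
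Lemma~\ref{lem:cycle}. SD-IR would then give $i$ at least
$\alpha+\gamma\ge\gamma+\sigma$ of $c$, a contradiction. So at all these profiles
the members of $J$ hold only $a$ and $b$. Both of their reports rank $a$ first.
By weak SD-strategyproofness, a member's allocation is therefore unchanged when
she switches between them.

When $j\in J$ reports $a,c,b$, SD-IR limits her share of $b$ to $e(j)(b)$. The same
bound thus applies to every $j\in J$ when all of $J$ report $a,b,c$. At that profile
$i$ receives at least $\beta$ of $b$, and by SD-IR no more. Her allocation is
$(\alpha-\sigma,\beta,\gamma+\sigma)$.

Now let $i$ report $a,c,b$ instead. All agents in $J\cup\{i\}$ rank $a$ first, so
$i$ receives exactly $\alpha$ of it. If a member of $J$ held $c$, then $i$ would not
hold $b$, and would receive $\beta+\gamma\ge\gamma+\sigma$ of $c$, again a
contradiction. Her allocation is therefore $(\alpha,\beta-\sigma,\gamma+\sigma)$.
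This is an SD-improvement under the preference $c,a,b$.
\end{proof}

The \emph{ownership graph} of $e$ joins agent $i$ to house $h$ when $e(i)(h)>0$.

\begin{corollary}\label{cor:zeros}
For every $n\ge4$, there are incompatible endowments arbitrarily close to each
permutation matrix. Moreover, an endowment is incompatible if
\begin{itemize}
\item[(i)] its ownership graph has two components with at least two agents each,
or
\item[(ii)] for some $k$, each row and each column has at most $k$ positive
entries, and more than $k^3$ agents own shares of two or more houses.
\end{itemize}
\end{corollary}

\begin{proof}
For the first statement, apply Theorem~\ref{th:zeros} to Example~\ref{ex:four} with
$i=1$ and $J=\{2,3\}$, giving each further agent a whole house.

For (i), let $e(j)(c)$ be the smallest positive entry in the two components. Take
an agent $i$ in the one that does not contain $j$. She owns shares of two houses
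$a,b$, since an agent who owns a whole house is the only agent in her component.
Let $J$ consist of $j$ and the other agents in the component of $i$.

For (ii), let $e(j)(c)$ be the smallest positive entry of $e$. At most $k^3$ agents
own part of a house that some owner of $c$ owns. Take an agent $i$ who is not among
them and owns shares of two houses $a,b$. Let $J$ consist of $j$ and all agents
other than $i$ who own none of $c$.

In both cases the hypotheses of Theorem~\ref{th:zeros} are met.
\end{proof}

Known results imply that four agents are necessary. Write $e$ as a fixed convex
combination of permutation matrices, and average the TTC outcomes from these
matrices, as in the core from random endowments~\cite{AbSo98}. The average inherits
SD-IR and SD-strategyproofness from TTC. For $n\le3$ and strict preferences, every
convex combination of Pareto optimal matchings is
SD-efficient~\cite[Lemma~2]{BoMo01}. So all endowments with $n\le 3$ are compatible.

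\subsection{Endowments near equal division}

Equal division is compatible, by the probabilistic serial (PS)
mechanism~\cite{BoMo01}. At any other endowment PS violates SD-IR, because identical
preferences force the outcome to equal the endowment. Compatibility nevertheless
survives small perturbations, so Theorem~\ref{th:open} cannot be extended to almost
all endowments.

\begin{theorem}\label{th:uniform}
For every $n$, all endowments in some neighbourhood of equal division have an
SD-IR, SD-efficient, and weakly SD-strategyproof mechanism for strict preferences.
\end{theorem}

We use the eating procedure of~\cite{BoMo01}. Each agent $i$ has a piecewise
constant speed $v_i$ on $[0,1)$ with integral $1$. At each moment she eats, at that
speed, her best reported house that is not yet exhausted. The outcome is always
SD-efficient~\cite[Theorem~1]{BoMo01}, and PS is the case of unit speeds. The
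\emph{run} of the procedure records who eats which house at each time.

The next lemma adapts the incentive argument for PS in~\cite{BoMo01}. Positivity of
the speeds matters: Schulman and Vazirani~\cite{ScVa12} give a manipulation for
speeds that vanish on an interval.

\begin{lemma}\label{lem:eat}
Fix strictly positive speeds. If a misreport by agent $i$ changes the run, then it
strictly reduces her share of some true upper contour set.
\end{lemma}

\begin{proof}
Let $\tau_0$ be the first time at which the runs differ. At that time, $i$ eats some
house $h$ in the truthful run and another house in the altered run. All houses that
she prefers to $h$ are exhausted by $\tau_0$, so it suffices to show that she
receives less of $h$. Let $\theta_g$ and $\theta'_g$ be the exhaustion times of a
house $g$ in the truthful and altered runs. If $\theta'_h\le\theta_h$, the claim is
clear, because in the truthful run she eats $h$ throughout $[\tau_0,\theta_h)$. So
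assume $\theta'_h>\theta_h$.

We show that $\theta'_g\le\theta_g$ whenever $\theta_g<\theta_h$. Take a
counterexample $g$ with the least $\theta_g$. At any time before $\theta_g$, the
houses available in the altered run include $g$ and are all available in the
truthful run. So an agent $j\ne i$ who eats $g$ at that time in the truthful run
also does so in the altered run. In the truthful run, agent $i$ can eat $g$ only
before $\tau_0$. Hence the altered run exhausts $g$ by time $\theta_g$, a
contradiction.

It follows in the same way that any $j\ne i$ who eats $h$ at some time in the
truthful run also does so in the altered run, where she continues until
$\theta'_h>\theta_h$. If there is such an agent, strictly less of $h$ is left for
$i$. If there is none, then $i$ receives the whole of $h$ in the truthful run, while
in the altered run part of her unit is another house.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
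Let $e$ be strictly positive. Given a profile, first run PS. Let
$0=\tau_0<\dots<\tau_L=1$ be the times at which every house is either exhausted or
untouched, and let $S_l$ be the set exhausted by time $\tau_l$. Then
$|S_l|=n\tau_l$. Define
\[
v_i(\tau)=\frac{e(i)(S_l\setminus S_{l-1})}{\tau_l-\tau_{l-1}}
\qquad\text{for }\tau_{l-1}\le\tau<\tau_l.
\]
These speeds are positive, have integral $1$, and sum to $n$ at each time. Let $f_e$
return the outcome of eating at these speeds. It is SD-efficient.

We first check that, at each profile, $f_e$ tends to PS as $e$ tends to equal
division. The speeds tend uniformly to $1$. Take any subsequence along which the
exhaustion times converge, with limits $\theta_h$. The share of agent $i$ in $h$
then tends to the length of the possibly empty interval
$[\max_{g\succ_i h}\theta_g,\theta_h)$, where $\max\emptyset=0$. For each $h$ these
lengths sum to $1$. So if each agent eats at unit speed, at each time $\tau$, her
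best house $h$ with $\theta_h>\tau$, then every $h$ is exhausted exactly at
$\theta_h$. This is the run of PS, which proves the convergence.

There are finitely many profiles, agents, and upper contour sets. It therefore
suffices to verify each remaining constraint in its own neighbourhood of equal
division.

For SD-IR, let $U$ be an upper contour set of agent $i$, and let $\tau$ be the time
at which PS exhausts $U$. Then PS gives her exactly $\tau$ of $U$, and
$\tau\ge|U|/n$. If $\tau>|U|/n$, then by convergence $f_e$ gives her more than
$e(i)(U)$ for $e$ near equal division. If $\tau=|U|/n$, then nothing outside $U$ has
been eaten by time $\tau$, so $U=S_l$ for some $l$. The new speeds sum to $n$, so
they cannot exhaust $U$ before $\tau_l$. Agent $i$ thus receives at least
$\int_0^{\tau_l}v_i=e(i)(U)$ of $U$.

For weak SD-strategyproofness, consider a misreport by agent $i$. If it leaves the
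run of PS unchanged, then it leaves the new speeds unchanged, and by
Lemma~\ref{lem:eat} it is not an SD-improvement under $f_e$. If it changes the run
of PS, then by Lemma~\ref{lem:eat} it strictly reduces her share of some true upper
contour set under PS. By convergence, it also does so under $f_e$ for $e$ near equal
division.
\end{proof}

We have not estimated the size of the open sets in Theorems~\ref{th:open}
and~\ref{th:uniform}, and we do not claim that twelve agents are needed in
Theorem~\ref{th:open}. We leave open whether a strictly positive endowment can be
incompatible when $4\le n\le11$, as well as a full description of the compatible
endowments.

\end{document}
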